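# Sharp regularity and non-uniqueness in density tracking problems governed by a three-dimensional time-dependent Kohn–Sham model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control fields for many-electron systems are often computed from time-dependent Kohn–Sham equations with a local exchange potential. Sprengel, Ciaramella and Borzì developed a first-order theory for the resulting optimization problems. We determine how far their differentiability result can be improved in three dimensions. We assume a smooth bounded domain, smooth external potentials, a smooth high-density cut-off of the exchange-correlation potential, and a target density bounded in $H^2$. The normal derivative of the control potential must not vanish identically, which admits dipole and quadratic controls.

For all orthonormal initial orbitals in $H^1_0$, the gradient of the reduced cost is $2/3$-Hölder continuous on bounded sets. For the pure tracking objective and Baire-generic initial orbitals, no larger exponent holds on any open set of controls, and the reduced cost is convex on no ball. For this objective and every regularization weight $\nu>0$, the initial states with at least two optimal controls are dense in the $H^1_0$ topology. As $\nu\to\infty$, the largest distance between optimal controls, over any bounded open set of initial states, is $\nu^{-3+o(1)}$.

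## 1 Introduction

The many-electron Schrödinger equation is too expensive to be solved inside an optimization loop. Density functional theory [KS65, RG84] replaces it by coupled one-particle equations, the time-dependent Kohn–Sham (TDKS) equations, which are used to design laser pulses and gate voltages [CWG12]. In three dimensions, the local approximation of exchange gives a potential proportional to $-\rho^{1/3}$, where $\rho$ is the density. The resulting nonlinearity is not twice differentiable where $\rho=0$.

Well-posedness of TDKS models is studied in [Jer15, CSB19]. Sprengel, Ciaramella and Borzì [SCB17] considered their optimal control with an $H^1$ penalty. They obtained existence of minimizers, differentiability of the reduced cost and an optimality system, which they solved by a nonlinear conjugate gradient method. Related first-order results for nonlinear Schrödinger equations appear in [HMMS13, FZC13].

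The natural next steps would be a Lipschitz gradient, a Hessian, and uniqueness for a large penalty weight $\nu$. The singularity of the exchange potential does not by itself exclude them. The control is a single function of time, the cost is an integral, and the singularity of the second derivative is integrable across simple zeros of the orbitals.

We show that all three steps fail for density tracking, under the assumptions of Section 2. The gradient is always $2/3$-Hölder continuous on bounded sets (Theorem 3). For generic initial states in $H_0^1$, this exponent cannot be raised on any open set of controls (Theorem 5). For each $\nu$, a dense set of initial states admits several optimal controls, and we determine the order of their largest distance (Theorem 7).

Limited smoothness caused by fractional powers is known for solutions of Schrödinger equations [CDW15] and for scattering maps [Lee19]. The closest results on non-uniqueness are those of Pighin [Pig20] and of Christof and Hafemeyer [CH20], who obtain several minimizers by choosing the target suitably. The latter also give a scalar example, with the non-differentiable state map $u\mapsto|u|$, in which non-uniqueness persists for all $\nu$. Here the cost is continuously differentiable, the target and $\nu$ are prescribed, and only an arbitrarily small change of the initial state is allowed.

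Section 2 presents the model and two basic estimates. Section 3 formulates the control problems. Section 4 contains the three theorems. The last two rest on a construction carried out in Section 5, whose half-space computations are given in Appendix A. Section 6 concludes.

## 2 The TDKS model

Let $\Omega\subset\mathbb R^3$, $T>0$ and $N\ge1$. For $\Psi=(\psi_1,\dots,\psi_N)$ and $\rho=|\Psi|^2$, we consider
$$
i\partial_t\Psi+\Delta\Psi=\mathcal N_u(\Psi):=\big(V_0+u(t)V_1+V_H[\rho]\big)\Psi+f(\Psi),\qquad \Psi|_{\partial\Omega}=0, \tag{2.1}
$$
where
$$
V_H[g](x)=\int_\Omega\frac{g(x')}{|x-x'|}\,dx',\qquad f(\zeta)=V_{xc}(|\zeta|^2)\zeta .
$$
The following hypotheses hold throughout.

**Assumption.**

1. $\Omega$ is a bounded $C^\infty$ domain and $V_0,V_1\in C^\infty(\overline\Omega;\mathbb R)$. The normal derivative of $V_1$ is not identically zero on $\partial\Omega$.
2. $V_{xc}$ is real and smooth on $(0,\infty)$, $V_{xc}(0)=0$, and $|\rho^kV_{xc}^{(k)}(\rho)|\le C_k\min(\rho^{1/3},1)$ for all $k\ge0$. For some $c>0$, $V_{xc}(\rho)\le-c\rho^{1/3}$ for small $\rho$.
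3. The target density $\rho_d$ belongs to $L^\infty(0,T;H^2(\Omega;\mathbb R))$.

Both control potentials of [SCB17], a nonzero linear function and $|x|^2$, satisfy Assumption 1 on every such domain. Assumption 2 holds for the exchange potential $-(3\rho/\pi)^{1/3}$, cut off smoothly at any high density, with or without Wigner correlation. The cut-off in [SCB17] is only $C^2$; we return to it at the end of Section 5.

We write $\|\cdot\|_q$ for the $L^q(\Omega)$ norm and $\langle g_1,g_2\rangle=\operatorname{Re}\int_\Omega g_1\cdot\bar g_2$. Derivatives are real-linear. The state space is the complete metric space
$$
\mathcal M=\Big\{\Psi\in H^1_0(\Omega;\mathbb C^N):\ \Gamma(\Psi):=\int_\Omega\Psi\Psi^*dx=\mathrm{Id}\Big\}
$$
of orthonormal orbitals. The control space is $U=H^1(0,T;\mathbb R)$, with norm $\|\cdot\|$. The ball $\mathbb B_L=\{\|u\|\le L\}$ is given the topology of uniform convergence, in which it is compact.

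By Assumption 2, $Df$ is bounded, $|Df(\zeta)|\lesssim|\zeta|^{2/3}$ and $|D^2f(\zeta)|\lesssim|\zeta|^{-1/3}$. Hence $Df$ is $2/3$-Hölder continuous. The remainder $Q(\zeta,w)=f(\zeta+w)-f(\zeta)-Df(\zeta)w$ satisfies
$$
\begin{aligned}
|Q(\zeta,w)|&\lesssim\min\big(|w|^{5/3},\ |\zeta|^{-1/3}|w|^2\big),\\
|Q(\zeta,w)-f(w)|&\lesssim|\zeta|^{2/3}|w|,\\
|Q(\zeta,w)-Q(\zeta,w')|&\lesssim(|w|+|w'|)^{2/3}|w-w'|,\\
|Q(\zeta,e^{-i\omega}(\zeta+w)-\zeta)-Q(\zeta,w)|&\lesssim\omega^2|\zeta|+|\omega||w|\qquad(\omega\in\mathbb R).
\end{aligned}\tag{2.2}
$$
The last line uses $f(e^{i\omega}\zeta)=e^{i\omega}f(\zeta)$ and its consequence $Df(\zeta)(i\zeta)=if(\zeta)$.

For $g\in H^1_0$, the Hardy, Hardy–Littlewood–Sobolev and Young inequalities give
$$
\begin{gathered}
\|V_H[g\cdot\bar z]\|_\infty+\|\nabla V_H[g\cdot\bar z]\|_3\lesssim\|g\|_{H^1}\|z\|_2,\\
\|V_H[|g|^2]\|_{W^{1,\infty}}\lesssim\|g\|_{H^1}^2,\qquad \|V_H[|z|^2]\|_3\lesssim\|z\|_3^2 .
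\end{gathered}\tag{2.3}
$$
The first estimate also holds with $\|g\|_\infty$ in place of $\|g\|_{H^1}$. Thus $\mathcal N_u$ preserves boundedness in $H^1_0$, and it is $L^2$-Lipschitz on bounded subsets of $H^1_0+L^\infty$.

The next lemma is standard. We include the argument because we need joint continuity.

**Lemma 1.** *For $u\in\mathbb B_L$, $t_0\in[0,T]$ and $g\in\mathcal M$, equation (2.1) has a unique solution $\Psi(t)=\mathcal S_u(t,t_0)g$ in $C([0,T];\mathcal M)$ with $\Psi(t_0)=g$. It is jointly continuous in $(t,t_0,u,g)$, and $\|\Psi(t)\|_{H^1}\le C$. If $g\in H^2$, then $\|\Psi\|_{H^2}+\|\partial_t\Psi\|_2\le C\|g\|_{H^2}$. The constants are uniform for bounded $L$ and $\|g\|_{H^1}$.*

*Proof.* For short times, the Duhamel map is a contraction in the $L^\infty L^2$ metric on a ball of $L^\infty H^1_0$. All orbitals evolve in the same real potential, so $\Gamma(\Psi)$ is conserved. The energy
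$$
\|\nabla\Psi\|_2^2+\int_\Omega\Big(\big(V_0+uV_1+\tfrac12V_H[\rho]\big)\rho+\int_0^\rho V_{xc}\Big)dx
$$
has derivative $u'\int V_1\rho$. This gives the $H^1$ bound and global existence.

Along a convergent sequence of $(t,t_0,u,g)$, Gronwall's lemma gives convergence in $L^2$. The derivatives $u'$ converge weakly, so the energy identity gives convergence of $\|\nabla\Psi(t)\|_2$. Convergence in $H^1$ follows.

Finally, following Kato [Kat87], apply Gronwall's lemma to time differences:
$$
\|\Psi(t+\tau)-\Psi(t)\|_2\lesssim|\tau|\big(\|g\|_{H^2}+\|u'\|_{L^1}\big).
$$
The equation and elliptic regularity then give the $H^2$ bound. ∎

We use the Strichartz estimate of Blair, Smith and Sogge [BSS08, Theorem 1.1] for the Dirichlet Laplacian, with both exponents equal to $10/3$:
$$
\|e^{it\Delta}g\|_{L^{10/3}((-T,T)\times\Omega)}\lesssim\|g\|_{H^{2/5}}. \tag{2.4}
$$
Since $2/5<1/2$, the space $H^{2/5}(\Omega)$ carries no boundary condition, and extension by zero is bounded on it.

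**Lemma 2.** *Let $I\subset[0,T]$ be an interval. Let $\mathcal L(t)$ be an average of operators $D\mathcal N_u(g)$, with $u$ bounded in $U$ and $g$ bounded in $H^1_0$. Then*
$$
\|\mathcal Lz\|_{H^{2/5}}\lesssim\|z\|_{H^{2/5}}+\|z\|_{10/3}. \tag{2.5}
$$
*If $z\in C(I;L^2)$ solves $i\partial_tz+\Delta z=\mathcal Lz+v$ and vanishes at the left endpoint of $I$, then*
$$
\|z\|_{L^\infty(I;L^2)}+\|z\|_{L^{10/3}(I\times\Omega)}\lesssim\|v\|_{L^1(I;H^{2/5})}.
$$

*Proof.* The external and Hartree terms satisfy (2.5) by (2.3). For $Df(g)z$, we use the Kato–Ponce inequality [GO14] and the Gagliardo–Nirenberg inequality [BCD11, Theorem 2.44] on $\mathbb R^3$:
$$
\|mz\|_{H^{2/5}}\lesssim\|m\|_\infty\|z\|_{H^{2/5}}+\big\||\nabla|^{2/5}m\big\|_5\|z\|_{10/3},\qquad \big\||\nabla|^{2/5}m\big\|_5\lesssim\|m\|_\infty^{3/5}\|\nabla m\|_2^{2/5}.
$$
Split $Df=\sum_{j\ge0}m_j$ by a dyadic partition of unity. Here $m_0$ is supported in $|\zeta|\gtrsim1$, and $m_j$ in $|\zeta|\asymp2^{-j}$ for $j\ge1$. Then $|m_j|\lesssim2^{-2j/3}$ and $|Dm_j|\lesssim2^{j/3}$, so
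$$
\big\||\nabla|^{2/5}m_j(g)\big\|_5\lesssim2^{-4j/15}.
$$
Summation proves (2.5).

By (2.4) and (2.5), the linear equation is solved by contraction in $L^\infty H^{2/5}\cap L^{10/3}_{t,x}$ on intervals of a fixed length. The solution equals $z$ by uniqueness in $L^2$. ∎

## 3 Formulation of the optimal control problems

Fix $\Psi^0\in\mathcal M$, and let $\Psi(u)$ be the solution of (2.1) with this initial value. As in [SCB17], we minimize over $U$ the reduced cost
$$
\hat J(u)=F(u)+\frac\nu2\|u\|^2,\qquad F(u)=\frac\beta2\int_0^T\!\!\int_\Omega(\rho-\rho_d)^2\,dx\,dt+\frac\eta2\int_A\rho(T)\,dx.
$$
Here $\nu>0$, $\beta,\eta\ge0$, and $A\subset\Omega$ is measurable. The *tracking problem* is the case $\beta>0$, $\eta=0$.

The adjoint state $\lambda\in C([0,T];L^2)$ is the mild solution of
$$
i\partial_t\lambda+\Delta\lambda=D\mathcal N_u(\Psi)\lambda-2\beta(\rho-\rho_d)\Psi,\qquad i\lambda(T)=\eta\mathbf 1_A\Psi(T). \tag{3.1}
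$$
Since $H^1\subset L^6$, it is bounded in $L^2$ when $u$ and $\Psi^0$ are bounded. We study the Taylor remainder
$$
R(u,h)=F(u+h)-F(u)+\int_0^Th\,\langle\lambda,V_1\Psi\rangle\,dt,
$$
where $\Psi$ and $\lambda$ correspond to $u$.

Let $\mathcal A_\nu(\Psi^0)$ be the set of global minimizers of $\hat J$. By Lemma 1, $F$ is continuous in $(\Psi^0,u)\in\mathcal M\times\mathbb B_L$. The norm is lower semicontinuous on $\mathbb B_L$, so $\mathcal A_\nu(\Psi^0)$ is nonempty. Its elements satisfy $\nu\|u\|^2\le2F(0)$.

## 4 Theoretical analysis of the reduced cost functional

We begin with the positive result.

**Theorem 3.** *For all $\beta,\eta\ge0$, the functional $F$ is Fréchet differentiable, with $F'(u)h=-\int_0^Th\langle\lambda,V_1\Psi\rangle\,dt$. For $\Psi^0$, $u$ and $h$ in bounded sets,*
$$
|R(u,h)|\le C\|h\|^{5/3},\qquad\|\nabla F(u+h)-\nabla F(u)\|\le C\|h\|^{2/3}.
$$

**Remark.** The exponent $2/3$ already appears, for the exchange term, in the proof of [SCB17, Lemma 9]. That argument uses $\|g_1g_2\|_2\lesssim\|g_1\|_2\|g_2\|_2$ [SCB17, Lemma 8], which fails for indicator functions of small balls. We use Lemma 2 instead.

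The proof rests on the following expansion.

**Lemma 4.** *Let $d=\Psi(u+h)-\Psi(u)$. On bounded sets, $\|d\|_{L^\infty L^2}+\|d\|_{L^{10/3}_{t,x}}\lesssim\|h\|$ and*
$$
R(u,h)=-\int_0^T\langle\lambda,Q(\Psi,d)\rangle\,dt+O(\|h\|^2). \tag{4.1}
$$

*Proof.* The bound on $d$ is Lemma 2 with $v=hV_1\Psi$. By (2.3),
$$
i\partial_td+\Delta d=D\mathcal N_u(\Psi)d+v_1,\qquad v_1=hV_1\Psi+Q(\Psi,d)+O_{L^1L^2}(\|h\|^2).
$$
The operator $D\mathcal N_u(\Psi)$ is symmetric for $\langle\cdot,\cdot\rangle$. Integrating $\frac{d}{dt}\langle i\lambda,d\rangle$ therefore gives
$$
\eta\langle\mathbf 1_A\Psi(T),d(T)\rangle+2\beta\int_0^T\langle(\rho-\rho_d)\Psi,d\rangle\,dt=-\int_0^T\langle\lambda,v_1\rangle\,dt.
$$
The left side differs from $F(u+h)-F(u)$ by at most a constant times
$$
\|d(T)\|_2^2+\int_0^T\big(\|\rho-\rho_d\|_3+\|2\Psi+d\|_6^2\big)\|d\|_3^2\,dt\lesssim\|h\|^2 .\qquad∎
$$

**Proof of Theorem 3.** By (2.2), the integral in (4.1) is bounded by $C\int\|\lambda\|_2\|d\|_{10/3}^{5/3}dt\lesssim\|h\|^{5/3}$. This proves differentiability and the first estimate. For the second, take $\|k\|=\|h\|$ in
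$$
(F'(u+h)-F'(u))k=R(u,h+k)-R(u,h)-R(u+h,k).\qquad∎
$$

### 4.1 Optimality of the Hölder exponent

**Theorem 5.** *For the tracking problem, there is a dense $G_\delta$ set of initial states in $\mathcal M$ with the following property. For every nonempty open $O\subset U$ and every $\kappa>0$, the quotient*
$$
R(u,h)/\|h\|^{5/3+\kappa},\qquad u,\,u+h\in O,\quad h\neq0,
$$
*is unbounded above and below. For these initial states and all $\nu>0$:*

1. *$\nabla\hat J$ is not Hölder continuous with any exponent larger than $2/3$ on any nonempty open set;*
2. *$\hat J$ is not convex on any ball;*
3. *the controls at which $\hat J$ is twice Fréchet differentiable form a meagre set.*

We derive this from the next proposition, which is proved in Section 5.

**Proposition 6.** *Consider the tracking problem. Let $\mathcal V\subset\mathcal M$ be nonempty and open, and let $L,\kappa>0$. There is $\delta_0\in(0,1)$ such that, for each $\delta\in(0,\delta_0]$, there is a continuous map $\Xi:\mathbb B_L\to\mathcal V$, with values in $H^2$, having the following property. For each $u\in\mathbb B_L$ there is $h\in C_c^\infty(0,T)$ with $\delta^{1+\kappa}\le\|h\|\le\delta$ such that, for the initial state $\Xi(u)$,*
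$$
R(u,h)\ge\|h\|^{5/3+\kappa},\qquad R(u,-h)\le-\|h\|^{5/3+\kappa}. \tag{4.2}
$$

**Proof of Theorem 5.** Let $O$ range over a countable base of balls of radius at most $1/2$. For $k\in\mathbb N$, let $\mathcal C^\pm(O,k)$ be the set of initial states for which
$$
\pm R(u,h)\le k\|h\|^{5/3+1/k}\quad\text{whenever }u,\,u+h\in O.
$$
By Theorem 3, the difference quotients of $F$ converge locally uniformly in $\Psi^0$. Hence $R(u,h)$ is continuous in $\Psi^0$, and these sets are closed. They have empty interior by Proposition 6, applied with $\kappa=1/(2k)$, $u$ the centre of $O$, and $\delta$ small. Baire's theorem proves the main assertion.

Statement 1 follows by integration along segments. Convexity on a ball would give $R(u,h)\ge-\frac\nu2\|h\|^2$ there, which proves statement 2.

A point of twice differentiability belongs to one of the closed sets
$$
\{u:\ \|\nabla\hat J(v)-\nabla\hat J(u)\|\le k\|v-u\|\text{ whenever }\|v-u\|<1/k\}.
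$$
These have empty interior by statement 1, which proves statement 3. ∎

**Remark.** Fix $\beta>0$ and $A$. Then statements 1 and 3 hold generically for all but countably many $\eta\ge0$. Indeed, $R$ is affine in $\eta$. If a uniform bound $|R|\lesssim\|h\|^{5/3+\kappa}$ held on a basic open subset of $\mathcal M\times U$ for two values of $\eta$, it would hold for $\eta=0$. Thus each basic open set excludes at most one value, and the Baire argument applies to all others.

**Remark.** The convergence theorem for the Hager–Zhang method [HZ05], which is used in [SCB17], assumes a Lipschitz gradient on the initial sublevel set. For the initial states of Theorem 5, this hypothesis fails for every starting control that is not already optimal. We make no claim that the method diverges.

### 4.2 Non-uniqueness of minimizers

If $V_{xc}$ is omitted from the model, then $Q=0$ in (4.1), and $\nabla F$ is Lipschitz on bounded sets. The optimal control is then unique for large $\nu$, uniformly over bounded sets of initial states. With the exchange term, no such threshold exists.

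**Theorem 7.** *Consider the tracking problem, and let $\mathcal V\subset\mathcal M$ be nonempty, open and bounded.*

1. *For every $\nu>0$, some $\Psi^0\in\mathcal V\cap H^2$ has at least two globally optimal controls.*
2. *There is $C$ such that, for every $\varepsilon>0$ and all sufficiently large $\nu$,*
$$
\nu^{-3-\varepsilon}\le\sup_{\Psi^0\in\mathcal V}\operatorname{diam}_U\mathcal A_\nu(\Psi^0)\le C\nu^{-3}.
$$

The use of a fixed point below is modelled on arguments for the convexity of Chebyshev sets [Kle61].

*Proof.* Fix $\nu_0>0$. Choose $L$ such that $\mathcal A_\nu(\Psi^0)\subset\mathbb B_L$ for all $\nu\ge\nu_0$ and $\Psi^0\in\mathcal V$. The constants below do not depend on $\nu\ge\nu_0$.

Minimizers satisfy $\nu u=-\nabla F(u)$. By Theorem 3, the diameter $\mathcal D$ of $\mathcal A_\nu(\Psi^0)$ therefore obeys
$$
\nu\mathcal D\le C\mathcal D^{2/3}. \tag{4.3}
$$
This is the upper bound.

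Take $\kappa<1/3$ and apply Proposition 6 with $\delta=\min(\delta_0,\nu^{-3/(1-3\kappa)})$. The correspondence $u\mapsto\mathcal A_\nu(\Xi(u))$ has closed graph in $\mathbb B_L\times\mathbb B_L$, because $F$ is continuous and the norm is lower semicontinuous. It is therefore upper semicontinuous, and so is its closed convex hull.

An upper semicontinuous correspondence from a compact convex subset of a Banach space to itself, with nonempty closed convex values, has a fixed point [BK50]. We obtain
$$
u\in\overline{\operatorname{conv}}\,\mathcal A_\nu(\Xi(u)).
$$
Set $\Psi^0=\Xi(u)$ and choose $u^*\in\mathcal A_\nu(\Psi^0)$. Closed balls of $U$ are convex and closed under uniform convergence, so $\|u-u^*\|\le\mathcal D$. Since $\nabla\hat J(u^*)=0$, Theorem 3 and (4.3) give
$$
\hat J(u)-\hat J(u^*)\le C\mathcal D^{5/3},\qquad\|\nabla\hat J(u)\|\le C\mathcal D^{2/3}.
$$
With $h$ from (4.2), we find
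$$
0\le\hat J(u-h)-\hat J(u^*)\le C\mathcal D^{5/3}+C\mathcal D^{2/3}\|h\|+\frac\nu2\|h\|^2-\|h\|^{5/3+\kappa}.
$$
Our choice of $\delta$ ensures $\nu\|h\|^2\le\|h\|^{5/3+\kappa}$. Hence
$$
\mathcal D\ge c\|h\|^{1+3\kappa/2}\ge c\,\delta^{(1+\kappa)(1+3\kappa/2)}>0 .
$$
This proves statement 1. Taking $\kappa$ small and then $\nu$ large proves the lower bound in statement 2. ∎

## 5 Construction of states with a vacuum

This section proves Proposition 6. Shortly before time $T$, we prescribe a state that vanishes on a small ball close to $\partial\Omega$. Reflection at the boundary makes its variation with respect to the control nonzero on this ball. The ball then contributes a term of order $5/3$ to (4.1). The normal derivative of the control potential plays a related role in the controllability theory of [BL10].

The main difficulty is that other regions of small density could cancel this term. We fill those regions with a weak auxiliary wave, depending on a small parameter $\sigma$. The ball will then contribute at relative order $\sigma^{5/2}$, and everything else at order $\sigma^3$.

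After a rigid motion, $0\in\partial\Omega$ and $\Omega$ is locally $\{x_3>\gamma(x_1,x_2)\}$, with $\gamma(0)=0$ and $\nabla\gamma(0)=0$. By Assumption 1, we can arrange that $p=\nabla V_1(0)$ has $p_3\ne0$. All constants are independent of $\sigma$ and of $u\in\mathbb B_L$, and $\sigma$ is taken sufficiently small.

### 5.1 Profiles in the half-space

Let $\mathbb H=\{y_3>0\}$. The Dirichlet group $e^{is\Delta}$ on $\mathbb H$ is the free group acting on odd extensions.

Let $\iota(\tau)=e^{-1/\tau}$ for $\tau>0$ and $\iota(\tau)=0$ otherwise. Put
$$
\chi(\tau)=\frac{\iota(\tau-1)}{\iota(\tau-1)+\iota(2-\tau)},\qquad\tilde\chi=1-\chi .
$$
For all $k$ and $\varepsilon\in(0,1)$,
$$
|\chi^{(k)}|\le C_{k,\varepsilon}\chi^{1-\varepsilon},\qquad|\tilde\chi^{(k)}|\le C_{k,\varepsilon}\tilde\chi^{1-\varepsilon}. \tag{5.1}
$$
With $y_0=2e_3$, define on $\mathbb H$
$$
\phi(y)=\tilde\chi(|y-5e_3|),\qquad Y_\sigma(y)=y_3\,\chi(y_3/\sigma)\,\tilde\chi(\sigma|y|)\,\chi(|y-y_0|/r_0).
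$$
Let $\Phi(s)=e^{is\Delta}\phi$. Given $s_1\in(0,1]$ and a real $\theta\in C_c^\infty(-1,0)$, consider on $\Pi=[-1,s_1]\times\mathbb H$ the Dirichlet problems
$$
\begin{aligned}
(i\partial_s+\Delta)\Lambda&=-2\beta|\Phi|^2\Phi,&\Lambda(s_1)&=0,\\
(i\partial_s+\Delta)Z[g]&=2i\theta(s)\,p\cdot\nabla e^{is\Delta}g,&\qquad Z[g](-1)&=0.
\end{aligned}\tag{5.2}
$$
Write $Z=Z[\phi]$. For $M\geq3$ and $c_\sigma\in[1,2]$, put
$$
\phi_\sigma=\phi+c_\sigma\sigma^MY_\sigma,\qquad\Phi_\sigma=e^{is\Delta}\phi_\sigma,\qquad Z_\sigma=Z[\phi_\sigma],\qquad r=\sigma^{3M+21}.
$$
Note that $r^{1/10}\le\sigma^3$. Finally, let
$$
\|g\|_*=\sup_\Pi\sum_{j\le1,\,|\alpha|\le3}(1+|y|)^{10}|\partial_s^j\partial_y^\alpha g|.
$$

**Lemma 8.** *One can choose $s_1,\theta,r_0,M$ and a compact set $G\subset\Pi$ independently of $\sigma$, and then choose $c_\sigma$, so that:*

1. *$G\supset\{|s|\le r_0,\ |y-y_0|\le r_0\}$, $\operatorname{Re}(\bar\Lambda Z)\ge c_0>0$ on $G$, and $\phi_\sigma=0$ for $|y-y_0|\le r_0$;*
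2. *$\Phi,\Lambda,Z$ are smooth and rapidly decreasing, together with their derivatives, and $\|\Phi_\sigma-\Phi\|_*+\|Z_\sigma-Z\|_*\lesssim\sigma^3$;*
3. $\displaystyle\int_{(\Pi\setminus G)\cap\{|\Phi_\sigma|\le r^{1/3}\}}|\Lambda||Z|^{5/3}\,dy\,ds\lesssim\sigma^3$.

The proof is given in Appendix A.

### 5.2 The initial state

Set $t_0=T-s_1r^2$ and $I=[t_0-r^2,T]$. We use the coordinates
$$
s=\frac{t-t_0}{r^2},\qquad y=\frac{(x_1,\ x_2,\ x_3-\gamma(x_1,x_2))}{r},\qquad dx\,dt=r^5\,dy\,ds.
$$

Fix $\Psi_*\in\mathcal V$. By Lemma 1, the states $\Psi_u^T=\mathcal S_u(T,0)\Psi_*$, $u\in\mathbb B_L$, form a compact set. By compactness and joint continuity, there is $\varepsilon_0>0$ such that
$$
g\in\mathcal M,\quad\|g-\Psi_u^T\|_{H^1}<\varepsilon_0,\quad T-t_0<\varepsilon_0\quad\Longrightarrow\quad\mathcal S_u(0,t_0)g\in\mathcal V. \tag{5.3}
$$

Cut off $\Psi^T_u$ near $\partial\Omega$ and mollify, with parameters independent of $u$. This gives a continuous family $g_u\in C_c^\infty(\Omega)$ that is uniformly as close to $\Psi^T_u$ in $H^1$ as we wish. Put $\Theta_u=\chi(|g_u|^2/\vartheta)\,g_u$. Then
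$$
\|\nabla(g_u-\Theta_u)\|_2^2\lesssim\int_{|g_u|^2\le2\vartheta}|\nabla g_u|^2dx.
$$
The right side is upper semicontinuous in $u$ and decreases to zero as $\vartheta\downarrow0$. By Dini's theorem, it does so uniformly. We can therefore fix all these parameters so that
$$
\|\Gamma(\Theta_u)^{-1/2}\Theta_u-\Psi^T_u\|_{H^1}<\varepsilon_0/2\qquad(u\in\mathbb B_L).
$$

Choose a cut-off $\chi_0$ that equals $1$ near $0$ and is supported in the coordinate chart, away from the supports of all $\Theta_u$. For a scalar function $g(s,y)$, write
$$
g^\sharp(t,x)=\chi_0(x)\,g(s,y)\,\mathbf e,\qquad\mathbf e=(1,0,\dots,0)\in\mathbb C^N.
$$
Define
$$
\Psi_b=(\mathrm{Id}-\Gamma(\phi_\sigma^\sharp))^{1/2}\,\Gamma(\Theta_u)^{-1/2}\Theta_u,\qquad\Upsilon=\Psi_b+\phi_\sigma^\sharp,\qquad\Xi(u)=\mathcal S_u(0,t_0)\Upsilon .
$$
The two parts of $\Upsilon$ have disjoint supports, so $\Gamma(\Upsilon)=\mathrm{Id}$. The function $\Psi_b$ is bounded in every $C^k$, and $\|\phi_\sigma^\sharp\|_{H^1}\lesssim r^{1/2}$. By (5.3) and Lemma 1, $\Xi$ is a continuous map into $\mathcal V$ with values in $H^2$.

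From now on, $\Psi$ and $\lambda$ are the state and adjoint state for the control $u$ and the initial state $\Xi(u)$. Thus $\Psi(t_0)=\Upsilon$. Let
$$
n(\tau)=\big|\{(s,y)\in G:\ |\Psi|\le\tau\}\big|.
$$

**Lemma 9.** *For every fixed $K$ and all sufficiently small $\sigma$, $n(r^K)\gtrsim\sigma^{5/2}$.*

*Proof.* We bound derivatives by the function itself, a device related to the non-vanishing classes of Cazenave and Naumkin [CN17].

By (5.1), for every $\alpha$ and $\varepsilon\in(0,1)$,
$$
|\partial_x^\alpha\Upsilon|\le C_{\alpha,\varepsilon}(r\sigma)^{-|\alpha|}|\Upsilon|^{1-\varepsilon}. \tag{5.4}
$$
For $\Psi_b$, this uses $|g_u|^2\ge\vartheta$ on its support. For $\sigma^MY_\sigma$, it uses $\sigma\le y_3\le2/\sigma$ on its support. The bound passes to $\phi_\sigma^\sharp$ because $\phi$ and $Y_\sigma$ are nonnegative on $\mathbb H$, and $\chi_0=1$ on their supports.

Put $\varsigma=r^{3K+6}$, $W=|\Upsilon|+\varsigma$, $\ell=r\sigma^{9/8}$ and $q=\sigma^{1/4}$. We work on the interval
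$$
|t-t_0|\le q\ell^2=r^2\sigma^{5/2}.
$$
Write $g=\mathcal O(a)$ if $g$ is supported in $\operatorname{supp}\Upsilon$ and $|\partial_x^\alpha g|\le C_\alpha\,a\,\ell^{-|\alpha|}W$ for all $\alpha$. In (5.4), choose $\varepsilon$ such that $\varsigma^{-\varepsilon}\le\sigma^{-1/8}$. This shows that $\Upsilon=\mathcal O(1)$.

The regularized nonlinearity $f_\varsigma(\zeta)=V_{xc}(|\zeta|^2+\varsigma^2)\zeta$ satisfies
$$
|D^kf_\varsigma(\zeta)|\le C_k(|\zeta|+\varsigma)^{1-k},\qquad|f_\varsigma(\zeta)-f(\zeta)|\lesssim\varsigma^{2/3}|\zeta|.
$$
Let $\mathcal G$ be the operator $-\Delta+\mathcal N_u$ with $f$ replaced by $f_\varsigma$.

If $g=\Upsilon+\mathcal O(q)$, then $|g|+\varsigma\asymp W$. The chain rule gives $|\partial_x^\alpha Df_\varsigma(g)|\lesssim\ell^{-|\alpha|}$. In the Hartree term, derivatives can be moved onto the compactly supported density, and $W\lesssim1$. It follows that $\mathcal G(\Upsilon)=\mathcal O(\ell^{-2})$. It also follows that, for $g,g'=\Upsilon+\mathcal O(q)$,
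$$
g-g'=\mathcal O(a)\quad\Longrightarrow\quad\mathcal G(g)-\mathcal G(g')=\mathcal O(a\ell^{-2}).
$$

Define $g_0=\Upsilon$ and $g_{j+1}=\Upsilon-i\int_{t_0}^t\mathcal G(g_j)\,dt'$. By induction, $g_{j+1}-g_j=\mathcal O(q^{j+1})$ for each fixed $j$. Thus $g_j$ is bounded and solves (2.1) up to an $L^2$ error $O(q^j\ell^{-2}+\varsigma^{2/3})$. For a sufficiently large fixed $j$, Gronwall's lemma gives
$$
\|\Psi(t)-g_j(t)\|_2\lesssim q^j+\varsigma^{2/3}\lesssim r^{2K+4}.
$$
The function $g_j$ vanishes for $|y-y_0|<r_0$. By Chebyshev's inequality, $|\Psi|\le r^K$ on at least half of this ball whenever $|s|\le\sigma^{5/2}$. ∎

### 5.3 The state, the adjoint state and the variation

For $0<|\epsilon|\le r^4$, let
$$
h_\epsilon(t)=\epsilon r^{-3}\theta'(s),\qquad\omega(t,x)=\epsilon r^{-1}\theta(s)V_1(x).
$$
Then $\|h_\epsilon\|\asymp|\epsilon|r^{-4}$ and $\partial_t\omega=h_\epsilon V_1$. Keeping the initial state $\Xi(u)$ fixed, define $w$ by
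$$
\Psi(u+h_\epsilon)=e^{-i\omega}(\Psi+\epsilon w).
$$
Both $w$ and $\omega$ vanish before the interval $I$.

**Lemma 10.** *On $I$, uniformly in $\epsilon$:*

1. *$\|\Psi-\Psi_b-\Phi_\sigma^\sharp\|_\infty\lesssim r^{1/2}$;*
2. *there is a bounded scalar function $m$ with $\|\lambda-m\Psi-r^2\Lambda^\sharp\|_2\lesssim r^{7/2}\sigma^3$;*
3. *$\|w-Z^\sharp\|_{L^{10/3}(I\times\Omega)}\lesssim r^{3/2}\sigma^3$.*

*Proof.* Suppose $\|g\|_*\lesssim1$. Then $\|g^\sharp\|_{H^k}\lesssim r^{3/2-k}$ for $0\le k\le2$. Since $|\nabla\gamma|\lesssim r|y|$, the chain rule gives
$$
\begin{gathered}
(i\partial_t+\Delta)g^\sharp=r^{-2}\big((i\partial_s+\Delta_y)g\big)^\sharp+\mathcal Eg,\\
\|\mathcal Eg\|_{H^k}\lesssim r^{1/2-k}\quad(0\le k\le1),\qquad\|\partial_t\mathcal Eg\|_2\lesssim r^{-3/2}.
\end{gathered}\tag{5.5}
$$

*The state.* The function $E=\Psi-\Psi_b-\Phi_\sigma^\sharp$ vanishes at $t_0$ and on $\partial\Omega$. It solves
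$$
(i\partial_t+\Delta)E=v:=\mathcal N_u(\Psi)-\Delta\Psi_b-\mathcal E\Phi_\sigma .
$$
Lemma 1 gives $\|\partial_t\Psi\|_2\lesssim r^{-1/2}$. Since $|I|\le2r^2$, we have
$$
\|v\|_{L^\infty(I;L^2)}+\|\partial_tv\|_{L^1(I;L^2)}\lesssim1.
$$
Duhamel's formula and its time derivative give $\|E\|_2\lesssim r^2$ and $\|\partial_tE\|_2\lesssim1$. The equation then gives $\|E\|_{H^2}\lesssim1$. By interpolation and Agmon's inequality,
$$
\|E\|_{H^{7/5}}\lesssim r^{3/5},\qquad\|E\|_\infty\lesssim r^{1/2},\qquad\|\Psi\|_\infty+\|\Psi\|_{H^{3/2}}\lesssim1. \tag{5.6}
$$

*The adjoint state.* Let $m(t)=-2i\beta\int_t^T(|\Psi_b|^2-\rho_d)\,dt'$. Then $\|m\|_{H^2}\lesssim r^2$ on $I$. Since $\eta=0$, equation (3.1) also gives $\|\lambda\|_2\lesssim r^2$. The function $\lambda'=\lambda-m\Psi-r^2\Lambda^\sharp$ vanishes at $T$ and solves
$$
\begin{aligned}
(i\partial_t+\Delta)\lambda'={}&D\mathcal N_u(\Psi)\lambda-m\mathcal N_u(\Psi)-2\nabla m\cdot\nabla\Psi-(\Delta m)\Psi-r^2\mathcal E\Lambda\\
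&-2\beta\Big[(\rho-|\Psi_b|^2)\Psi-(|\Phi|^2\Phi)^\sharp\Big].
\end{aligned}
$$
The first line is $O(r^2)$ in $L^2$, by (5.6) and $\|\nabla m\|_6\|\nabla\Psi\|_3\lesssim r^2$.

For the bracket, use $\Psi=\Psi_b+\Phi^\sharp+O_{L^2}(r^{3/2}\sigma^3)$. All these functions are bounded, and $\Psi_b$ and $\Phi^\sharp$ have disjoint supports. So the bracket equals $(\chi_0^2-1)(|\Phi|^2\Phi)^\sharp+O_{L^2}(r^{3/2}\sigma^3)$. The first term is negligible by rapid decay. Integration over $I$ proves statement 2.

*The variation.* Put $z=e^{-i\omega}w$ and $\mathcal P=2i\nabla V_1\cdot\nabla+i\Delta V_1$. We have
$$
(i\partial_t+\Delta)(e^{-i\omega}\Psi)=\mathcal N_{u+h_\epsilon}(e^{-i\omega}\Psi)-e^{-i\omega}\big(\epsilon r^{-1}\theta\,\mathcal P\Psi+|\nabla\omega|^2\Psi\big).
$$
Subtract this from the equation for $\Psi(u+h_\epsilon)$. With an operator $\mathcal L$ as in Lemma 2, we get
$$
(i\partial_t+\Delta-\mathcal L)z=r^{-1}\theta\,\mathcal P\Psi+O_{H^{2/5}}(1).
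$$
By (5.6) and $|\nabla V_1-p|+|\nabla\gamma|\lesssim r|y|$,
$$
\mathcal P\Psi=\mathcal P\Psi_b+2ir^{-1}(p\cdot\nabla\Phi_\sigma)^\sharp+O_{H^{2/5}}(r^{3/5}).
$$
Set $z_b=-ir\big(\int_{-1}^s\theta\big)\mathcal P\Psi_b$. Then (5.2), (5.5) and (2.5) give
$$
\big\|(i\partial_t+\Delta-\mathcal L)(z-z_b-Z_\sigma^\sharp)\big\|_{H^{2/5}}\lesssim r^{-2/5}.
$$
By Lemma 2, $z-z_b-Z_\sigma^\sharp$ is $O(r^{8/5})$ in $L^{10/3}(I\times\Omega)$. In the same norm, $z_b=O(r^{8/5})$, $Z^\sharp=O(r^{3/2})$ and $Z_\sigma^\sharp-Z^\sharp=O(r^{3/2}\sigma^3)$. Statement 3 follows because $r^{1/10}\le\sigma^3$ and $|\omega|\lesssim r^3$. ∎

### 5.4 Proof of Proposition 6

**Reduction to $G$.** Lemma 4 and the last line of (2.2) give
$$
R(u,h_\epsilon)=-\int_I\langle\lambda,Q(\Psi,\epsilon w)\rangle\,dt+O(r^{-8}\epsilon^2).
$$
The part $m\Psi$ of $\lambda$ contributes $O(\epsilon^2)$, because $|\Psi||Q(\Psi,\epsilon w)|\lesssim|\Psi|^{2/3}|\epsilon w|^2$.

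Next, replace $\lambda-m\Psi$ by $r^2\Lambda^\sharp$, and $w$ by $Z^\sharp$. We have $\|r^2\Lambda^\sharp\|_{L^2(I\times\Omega)}\lesssim r^{9/2}$ and $\|Z^\sharp\|_{L^{10/3}(I\times\Omega)}^{5/3}\lesssim r^{5/2}$. By Lemma 10, (2.2) and Hölder's inequality, the error is $O(r^7\sigma^3|\epsilon|^{5/3})$.

In the remaining integral, we split $\Pi\setminus G$ into three parts.

- Where $\chi_0\ne1$, we have $|y|\gtrsim1/r$. By rapid decay, the contribution is $O(r^7\sigma^3|\epsilon|^{5/3})$.
- Where $\chi_0=1$ and $|\Phi_\sigma|\le r^{1/3}$, Lemma 8(3) gives the same bound.
- Elsewhere, Lemma 10(1) gives $|\Psi|\ge r^{1/3}/2$. The contribution is $O(\epsilon^2)$ by (2.2).

Consequently, for $0<a\le r^4$,
$$
\pm R(u,\pm h_a)=r^7\int_G\mathcal I_\pm\,dy\,ds+O\big(r^7\sigma^3a^{5/3}+r^{-8}a^2\big), \tag{5.7}
$$
where $\mathcal I_\pm=\mp\operatorname{Re}\big[\bar\Lambda\,\mathbf e\cdot Q(\Psi,\pm aZ\mathbf e)\big]$.

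**The sign on $G$.** If $Q(\Psi,\cdot)$ is replaced by $f$, both integrands become
$$
-a\,V_{xc}(a^2|Z|^2)\operatorname{Re}(\bar\Lambda Z)\gtrsim a^{5/3}.
$$
By (2.2), there are therefore constants $c_1,C_1,\xi>0$, depending only on $V_{xc}$ and the fixed profiles, such that
$$
\mathcal I_\pm\ge a^{5/3}\begin{cases}c_1,&|\Psi|\le\xi a,\\-C_1(\xi a/|\Psi|)^{1/3},&|\Psi|>\xi a.\end{cases} \tag{5.8}
$$

**Choice of the amplitude.** We select $a$ by the classical device of Pólya peaks. Fix $\mu\in(0,1/3)$ with $3\mu C_1/(1-3\mu)\le c_1/2$. Fix $K$ so large that $K'=K-1/\mu-5$ satisfies
$$
K'\ge48,\qquad\kappa K'\ge16,\qquad K\le(1+\kappa)K'.
$$
The function $n(\tau)\tau^{-\mu}$ is upper semicontinuous and tends to zero at infinity. Let $\tau_*$ maximize it on $[r^K,\infty)$. By Lemma 9,
$$
n(\tau_*)\gtrsim\sigma^{5/2},\qquad(\tau_*/r^K)^\mu\le|G|/n(r^K)\le1/r.
$$
Moreover, $n(\tau_*\tau)\le n(\tau_*)\tau^\mu$ for $\tau\ge1$. The layer-cake formula gives
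$$
\int_{G\cap\{|\Psi|>\tau_*\}}\Big(\frac{\tau_*}{|\Psi|}\Big)^{1/3}dy\,ds\le\frac{n(\tau_*)}3\int_1^\infty\tau^{-4/3}(\tau^\mu-1)\,d\tau=\frac{3\mu}{1-3\mu}\,n(\tau_*).
$$
Take $a=\tau_*/\xi$ and $h=h_a$. By (5.8),
$$
\int_G\mathcal I_\pm\,dy\,ds\ge\tfrac12c_1a^{5/3}n(\tau_*)\gtrsim\sigma^{5/2}a^{5/3}.
$$
Since $r^K\lesssim a\lesssim r^{K-1/\mu}$, we have $a^{1/3}\le r^{16}$ and $r^K\le\|h\|\le r^{K'}$. Thus the main term dominates in (5.7). Using $\|h\|\asymp ar^{-4}$ and $\|h\|^\kappa\le r^{16}$, we obtain
$$
\pm R(u,\pm h)\ge r^8a^{5/3}\ge\|h\|^{5/3+\kappa}.
$$
Given a small $\delta$, choose $\sigma$ by $r^{K'}=\delta$. Then $\delta^{1+\kappa}\le\|h\|\le\delta$, which completes the proof. ∎

**Remark.** Derivatives of $V_{xc}$ of order above two were used only in Lemma 9, at densities up to $\sup|\Upsilon|^2+o(1)$. So Theorem 3 also holds with the $C^2$ exchange cut-off of [SCB17]. Suppose that this cut-off begins at $\rho_{\max}>1$ and that $\sup_{u\in\mathbb B_L}\|\Psi_u^T\|_\infty^2<\rho_{\max}$. Cut-off and mollification do not increase the supremum, the normalizing matrices can be taken arbitrarily close to the identity, and $\phi_\sigma\le1+o(1)$. Hence Proposition 6 then holds for that model as well. So does Theorem 7, if this condition holds for the radius $L$ used in its proof.

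## 6 Conclusion

Under the assumptions of Section 2, the reduced cost of the three-dimensional TDKS control problem is of class $C^{1,2/3}$ on bounded sets. For density tracking and generic initial states in $H^1_0$, it is nowhere in a better Hölder class. Increasing $\nu$ brings the optimal controls within $O(\nu^{-3})$ of each other, and this exponent is sharp. No value of $\nu$ gives uniqueness on a nonempty open set of initial states.

The lower bounds do not cover the purely terminal objective $\beta=0$, the two-dimensional model, or genericity in the $H^2$ topology. They also make no assertion about any particular initial state, such as a ground state.

## A Derivation of the half-space profiles

We prove Lemma 8. Functions on $\mathbb H$ are extended oddly in $y_3$.

### A.1 Smoothness and decay

The functions $\Phi$ and $\Lambda$ are odd and Schwartz in $y$. Let $g$ be odd and Schwartz. Let $v$ be the source in the equation for $Z[g]$, with Taylor coefficients $v_j(s,y_1,y_2)$ at $y_3=0$. Set $a_0=a_1=0$ and
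$$
(j+2)(j+1)a_{j+2}=v_j-(i\partial_s+\partial_1^2+\partial_2^2)a_j,\qquad Z^{(k)}=\tilde\chi(y_3)\sum_{j=2}^{k+2}a_jy_3^j.
$$
Then $Z^{(k)}$ vanishes at $y_3=0$ and at $s=-1$, and $v-(i\partial_s+\Delta)Z^{(k)}=O(y_3^{k+1})$.

The odd extension of this residual lies in
$$
\{g':\ y^{\alpha'}\partial^\alpha g'\in L^2(\mathbb R^3)\text{ for }|\alpha|+|\alpha'|\le k\}.
$$
The free group is bounded on this space for bounded times. Since $k$ is arbitrary, $Z[g]$ is Schwartz on $\overline{\mathbb H}$, and it is smooth in $s$ by the equation. Each of its seminorms is bounded by finitely many seminorms of $g$.

Every Schwartz seminorm of $Y_\sigma$ is bounded by a power of $1/\sigma$. Statement 2 therefore holds once $M$ is large enough.

### A.2 The sign at the vacuum

Duhamel's formula gives
$$
\Lambda(0,y_0)=-2i\beta\int_0^{s_1}\big[e^{-is\Delta}(|\Phi|^2\Phi)(s)\big](y_0)\,ds.
$$
Inserting the free kernel, the integrand equals
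$$
(4\pi s)^{-3}\iint\phi(y_0+y)\,\phi(y_0+y+y')\,\phi(y_0+y')\,e^{-iy\cdot y'/(2s)}\,dy\,dy'.
$$
The double integral is entire in $1/s$. At $1/s=0$ it equals $-(\phi*\phi*\phi)(y_0)$, because $\phi(-y)=-\phi(y)$.

Write $\phi=b(\cdot-5e_3)-b(\cdot+5e_3)$ with $b=\tilde\chi(|\cdot|)$. The function $b*b*b$ is positive exactly on $|y|<6$. Hence
$$
-(\phi*\phi*\phi)(y_0)=3(b*b*b)(3e_3)>0.
$$
So the integrand does not vanish identically on $(0,1]$. We choose $s_1$ with $\Lambda_0:=\Lambda(0,y_0)\ne0$.

Next,
$$
Z(0)=2\int_{-1}^0\theta(s)\,e^{-is\Delta}\big(p_1\partial_1\Phi+p_2\partial_2\Phi+p_3\operatorname{sgn}(y_3)\partial_3\Phi\big)\,ds.
$$
The tangential terms give multiples of $\partial_1\phi$ and $\partial_2\phi$, which vanish at $y_0$. The operator $e^{-is\Delta}\operatorname{sgn}(y_3)e^{is\Delta}$ acts only in the third variable. Its kernel is
$$
\frac{i\operatorname{sgn}s}{\pi}\ \mathrm{p.v.}\,\frac{e^{i(\tau^2-y_3^2)/(4s)}}{y_3-\tau}.
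$$
Since $\partial_3\phi$ is even in $y_3$,
$$
Z(0,y_0)=2p_3\int_{-1}^0\theta(s)k(s)\,ds,\qquad k(s)=\frac{4i}\pi\int_3^7e^{i(\tau^2-4)/(4s)}\,\frac{\partial_3\phi(\tau e_3)}{\tau^2-4}\,d\tau.
$$
Thus $k(s)=\int k_0(\tau)e^{i\tau/(4s)}d\tau$ for a nonzero function $k_0$ supported in $[5,45]$.

As a function of $1/(4s)$, the quantity $2\operatorname{Re}(\bar\Lambda_0k(s))$ is the Fourier transform of $\bar\Lambda_0k_0(\tau)+\Lambda_0\overline{k_0(-\tau)}$. These two terms have disjoint compact supports. The transform is therefore entire and nonzero, and it cannot vanish for all $s\in(-1,0)$.

Since $p_3\neq0$, we can choose $\theta$ so that $\operatorname{Re}(\bar\Lambda Z)(0,y_0)>0$. Let
$$
G=\{|s|\le r_1,\ |y-y_0|\le r_1\},
$$
with $r_1<s_1$ small. Statement 1 then holds for every $r_0<r_1/2$.

### A.3 The auxiliary wave

For small $\sigma$, write $Y_\sigma=Y_1-Y_2-Y_3$, where
$$
Y_1=y_3\tilde\chi(\sigma|y|),\qquad Y_2=Y_1\tilde\chi(|y_3|/\sigma),\qquad Y_3=y_3\sum_\pm\tilde\chi(|y\pm y_0|/r_0).
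$$
By scaling, the Fourier transforms of $\Delta Y_1$ and $Y_2$ have $L^1$ norm $O(\sigma)$. Hence
$$
e^{is\Delta}(Y_1-Y_2)=y_3+O(\sigma)\qquad(|s|\le1,\ |y|\le1/\sigma).
$$

For $g\in C_c^\infty(\mathbb R^3)$, the dispersive estimate gives $|e^{is\Delta}g|\lesssim(1+|s|)^{-3/2}$. Commuting $|y|^2$ through the group gives $|y|^2|e^{is\Delta}g|\lesssim(1+|s|)^{1/2}$. Together,
$$
|e^{is\Delta}g(y)|\lesssim(1+|s|+|y|)^{-3/2}.
$$
After rescaling, on $\Pi\setminus G$,
$$
|e^{is\Delta}Y_3|\le Cr_0^{3/2},\qquad|\nabla e^{is\Delta}Y_3|\le Cr_0^{1/2},
$$
with $C$ independent of $r_0$. Use the first bound for $y_3\ge1$, and the second together with oddness for $y_3\le1$. For a small fixed $r_0$, this gives $|e^{is\Delta}Y_3|\le y_3/2$ on $\Pi\setminus G$.

Consequently, for some $C_0$, we have $|e^{is\Delta}Y_\sigma|\ge\sigma$ on
$$
\Pi_\sigma=\{(s,y)\in\Pi\setminus G:\ y_3\ge C_0\sigma,\ |y|\le1/\sigma\}.
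$$
Now fix $M$ as in A.1. At each point of $\Pi_\sigma$, the set of $c\in[1,2]$ with
$$
|\Phi+c\,\sigma^Me^{is\Delta}Y_\sigma|\le r^{1/3}=\sigma^{M+7}
$$
has length at most $2\sigma^6$. Also $|\Pi_\sigma|\lesssim\sigma^{-3}$. By Fubini's theorem, there is $c_\sigma\in[1,2]$ with
$$
\big|\Pi_\sigma\cap\{|\Phi_\sigma|\le r^{1/3}\}\big|\lesssim\sigma^3.
$$

Finally, $\Lambda$ and $Z$ vanish on $\partial\mathbb H$, so $|\Lambda||Z|^{5/3}\lesssim y_3^{8/3}(1+|y|)^{-20}$. The regions $y_3<C_0\sigma$ and $|y|>1/\sigma$ therefore contribute $O(\sigma^{11/3})$. This proves statement 3. ∎
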